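\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Rt}{R_{\mathrm{test}}}
\newcommand{\yt}{y_{\mathrm{test}}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\gw}{\gamma_{\mathrm{wall}}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Repairing Occupancy-based Quantile Risk Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Occupancy-based Quantile Risk Control (OQRC) bounds a quantile risk of $m$ test losses by resampling how they fall between $n$ calibration losses. It was proposed as a tight bound that is valid in finite samples for every quantile risk. We show that this guarantee fails, and we determine how far the nominal level $\eta$ must be lowered to restore it. For the population risk, we compute the worst-case error exactly for every $n$. The worst-case coverage is at most $1/((n+1)\eta)$. For $m=\lceil\rho n\rceil$, and for $m/n\to\rho=\infty$, we prove matching upper and lower bounds: the largest safe level is $n^{-\kappa(\rho)+o(1)}$, whatever the target confidence. The exponent is positive for every $\rho>0$. Its limit $\kappa(\infty)\in[1.53,2]$ is twice the persistence exponent of a Brownian motion above a frozen Brownian wall. As a consequence, any choice of level that is valid for all quantile risks gives an excess of order at least $\sqrt{\log n/n}$, even for the mean of a uniform loss.
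\end{abstract}

\section{Introduction}

Distribution-free risk control uses held-out losses to tune a predictor so that its risk stays below a threshold~\cite{bates,crc}. Quantile risk control extends this goal from the mean to weighted averages of loss quantiles. Confidence bands give finite-sample guarantees for all such risks but can be conservative~\cite{snell}. Normal approximations are tighter but only asymptotically valid~\cite{chen}.

Shi, Xi, Jing and Wei~\cite{oqrc} proposed OQRC to obtain both properties. The numbers of test losses between consecutive calibration losses form a uniformly distributed vector. OQRC resamples this vector, rounds each loss up to the top of its bin, and reports the upper $\eta$-quantile of the resulting risk. Their Theorems 3.2 and 3.5 assert that the error probability is at most $\eta$. For the population mean, the method is Gaffke's bound~\cite{gaffke}, whose validity was proved by Vlassis and Thomas~\cite{vt}.

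In this work, we show that the assertion is false for general quantile risks, and we find the best guarantee that can replace it. One might hope to attain error $\delta$ by running the method at level $\delta/2$, $\delta^2$ or $\delta/\log n$. None of these suffices when $m$ is comparable to $n$ or larger. The level must fall as a power of $n$, and the worst-case error jumps from one to zero at a critical power.

The power arises because an empirical distribution function fluctuates almost independently on about $2\log n$ scales. A quantile risk can be chosen so that a resample reaches the test risk only if it behaves atypically across all these scales. Each scale costs a constant factor in probability. The main work is to identify the largest cost per scale that any quantile risk can impose.

Our contributions are the following.
\begin{itemize}
\item We give an exact formula for the worst-case error for the population risk. It is approached by smooth coherent risks and by losses with densities bounded above and below (Theorem~\ref{thm:exact}).
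\item We determine the critical power $\kappa(\rho)$ for every test-to-calibration ratio $\rho\in(0,\infty]$. Counterexamples give the lower bound, and a guarantee that is uniform over risks and loss distributions matches it (Theorem~\ref{thm:main}).
\item We show that the same threshold governs parameter tuning, and that the repaired method cannot have an $\mathcal O_p(n^{-1/2})$ excess in these regimes (Corollaries~\ref{cor:tune} and~\ref{cor:width}).
\end{itemize}

\section{Preliminaries}

\paragraph{Problem Setup.}
The calibration losses $X_{1:n}$ and the $m$ test losses are i.i.d.\ with distribution function $F$ on $[0,1]$. A probability measure $\psi$ on $(0,1]$ defines the quantile risk
\[
R_\psi(F)=\int F^{-1}(\beta)\,\psi(d\beta).
\]
A point mass gives a value-at-risk (VaR), and a nondecreasing density gives a coherent risk. The target is $\Rt=R_\psi(\widehat F_m)$, where $\widehat F_m$ is the empirical distribution function of the test losses. We allow $m=\infty$, in which case $\Rt=R_\psi(F)$.

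\paragraph{The Occupancy Bound.}
Put $X_{(n+1)}=1$. Independently of the data, draw $\mathbf N^*=(N_0^*,\dots,N_n^*)$ uniformly from the nonnegative integer vectors with sum $m$. Let $\Phi^+$ be the risk of the distribution with mass $N_i^*/m$ at $X_{(i+1)}$. For $m=\infty$, the masses are $\mathrm{Dirichlet}(1,\dots,1)$. Write $\PP^*$ for probability given the calibration and test data. The OQRC bound at nominal level $\eta$ is
\[
R^+_\eta=\inf\{r:\PP^*(\Phi^+>r)\le\eta\}.
\]

\begin{definition}[Worst-case error and safe level]
We set
\[
\Err_{n,m}(\eta)=\sup_{\psi,F}\PP(\Rt>R^+_\eta),\qquad
\eta^*_{n,m}(\delta)=\sup\{\eta:\Err_{n,m}(\eta)\le\delta\}.
\]
\end{definition}

The claim of~\cite{oqrc} is that $\Err_{n,m}(\eta)\le\eta$. Its proof uses the correct fact that the true occupancy vector is uniform. However, it ranks the possible vectors using the calibration losses, and the true vector is not uniform given those losses. Our asymptotic results concern the following regimes.

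\begin{assumption}\label{asp:rho}
Either $\rho\in(0,\infty)$ and $m=\lceil\rho n\rceil$, or $\rho=\infty$ and $m/n\to\infty$, with $m=\infty$ allowed. We write $\tau=1/\rho\in[0,\infty)$.
\end{assumption}

\paragraph{Persistence Above a Random Wall.}
We use the following result of Mallein and Mi{\l}o\'s~\cite[Theorems 1.1 and 1.9, Fact 1.8]{mm}.

\begin{fact}\label{fact:mm}
There is a constant $\gw>1/2$ with the following property. Let $\Sigma,\Sigma'$ be independent standard Brownian motions, or independent random walks with the same centered, nondegenerate step law having an exponential moment. For every $x>0$, almost surely,
\[
\PP\bigl(x+\Sigma_s\ge\Sigma'_s\text{ for all }s\le t,\ \Sigma_t>\Sigma'_t\,\big|\,\Sigma'\bigr)=t^{-\gw+o(1)}.
\]
\end{fact}

\section{Main Results}

We first treat fixed $n$, then define the exponent and state the threshold theorem. All proofs are in Appendix~\ref{sec:proofs}.

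\subsection{Exact Worst-Case Error via Order Statistics}

Let $U_{1:n}$ and $U^*_{1:n}$ be independent samples from $\mathrm{Unif}(0,1)$, and define
\[
W_n=\PP\bigl(U^*_{(i)}\le U_{(i)}\text{ for all }i\,\big|\,U_{1:n}\bigr).
\]

\begin{theorem}\label{thm:exact}
For every $n\ge1$ and $\eta\in(0,1)$,
\[
\Err_{n,\infty}(\eta)=\PP(W_n\le\eta)\ge1-\frac1{(n+1)\eta}.
\]
The supremum is approached as $b\to\infty$ by
\[
\psi(d\beta)\propto e^{b\beta}d\beta,\qquad F^{-1}(u)=\frac{1-e^{-bu}}{1-e^{-b}}.
\]
Moreover, $\Err_{n,m}(\eta)\le\EE\min\{1,\eta/W_n\}$ for every $m$, and $\liminf_{m\to\infty}\Err_{n,m}(\eta)\ge\PP(W_n\le\eta)$.
\end{theorem}

Thus the optimal repair for the population risk is to run OQRC at the $\delta$-quantile of $W_n$. Although $\EE W_n=1/(n+1)$, we will see that this quantile is polynomially smaller than $1/n$.

\subsection{The Critical Exponent}

Let $A,B,Z$ be independent stationary Ornstein--Uhlenbeck (OU) processes with mean zero and covariance $e^{-|t-t'|/2}$. They model the calibration, test and resampling noise, with $t$ the logit of the quantile level. The test sample is represented by $\sqrt\tau B$, and a resample by
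\[
Y=A+\sqrt{1+\tau}\,Z.
\]
For an interval $J$, let $\nu_J(x)$ be the fraction of $t\in J$ with $Y_t>x$. Put $q_\tau(x)=\PP(\sqrt\tau B_0>x)$ and
\[
D_J(\eps)=\bigl\{\nu_J(x-\eps)\ge q_\tau(x)-\eps\text{ for all }x\in\mathbb R\bigr\}.
\]
On this event, the values taken by $Y$ nearly dominate $N(0,\tau)$ in distribution. Define
\begin{equation}\label{eq:kappa}
\gamma_\tau(\eps)=-\lim_{T\to\infty}\frac1T\log\PP\bigl(D_{[0,T]}(\eps)\mid A\bigr),\qquad
\gamma_\tau=\lim_{\eps\downarrow0}\gamma_\tau(\eps),\qquad
\kappa(\rho)=2\gamma_\tau.
\end{equation}
The first limit is along integers. It exists almost surely and is deterministic (Appendix~\ref{sec:tools}). The second limit is monotone.

\begin{proposition}\label{prop:values}
We have $\kappa(\infty)=2\gw\in[1.53,2]$. For $0<\rho<\infty$,
\[
\frac{(\sqrt{1+2\rho}-1)^2}{8\pi(1+\rho)}\le\kappa(\rho)\le\frac{\rho^2}{1+\rho}.
\]
\end{proposition}

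\begin{theorem}\label{thm:main}
Under Assumption~\ref{asp:rho}, the following hold as $n\to\infty$.
\begin{enumerate}
\item[(i)] If $0<a<\kappa(\rho)$, there are finitely supported $\psi_n,F_n$, thresholds $\alpha_n$ and a constant $c>0$ such that
\[
\PP\bigl(R^+_{n^{-a}}\le\alpha_n\ \text{ and }\ \Rt\ge\alpha_n+c\log^{-4}n\bigr)\to1.
\]
\item[(ii)] If $a>\kappa(\rho)$, then $\Err_{n,m}(n^{-a})\to0$.
\end{enumerate}
Consequently, for every fixed $\delta\in(0,1)$,
\[
\eta^*_{n,m}(\delta)=n^{-\kappa(\rho)+o(1)}.
\]
Moreover, $\kappa(\rho)\le\kappa(\infty)$, and $\kappa(\rho)\to\kappa(\infty)$ as $\rho\to\infty$.
\end{theorem}

The violation in part (i) is much larger than $n^{-1/2}$. Adding a margin $n^{-c'}$ to the bound therefore does not change the threshold, for any $c'>0$.

\subsection{Consequences for Risk Control}

\paragraph{Calibrating $\lambda$.}
Suppose the losses are nonincreasing in a parameter $\lambda$ from a finite set $\Lambda\subset\mathbb R$. OQRC selects $\lambda^*=\min\{\lambda:R^+_\eta(\lambda)\le\alpha\}$. We say that it fails if $\lambda^*$ exists and $\Rt(\lambda^*)>\alpha$.

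\begin{corollary}\label{cor:tune}
Under Assumption~\ref{asp:rho}, let $\eta=n^{-a}$ with $a>0$. The supremum of the failure probability over $\psi$, $\alpha$, $\Lambda$ and i.i.d.\ loss functions tends to one if $a<\kappa(\rho)$, and to zero if $a>\kappa(\rho)$.
\end{corollary}

\paragraph{Loss of tightness.}
As in~\cite{oqrc}, let $M^*$ be the $(1-\delta)$-quantile of $\Rt$.

\begin{corollary}\label{cor:width}
Under Assumption~\ref{asp:rho}, suppose $\Err_{n,m}(\eta_n)\le\delta$ for a fixed $\delta\in(0,1)$. For the mean of a $\mathrm{Unif}(0,1)$ loss,
\[
R^+_{\eta_n}-M^*\ge(1-o_p(1))\sqrt{\frac{\kappa(\rho)(1+\tau)\log n}{6n}}.
\]
\end{corollary}

A Dvoretzky--Kiefer--Wolfowitz band applied to both samples is valid for all $\psi$ and $F$, and its excess on this instance is $\mathcal O_p(n^{-1/2})$. Once both methods must meet the same guarantee, OQRC is asymptotically the more conservative one on this instance.

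\section{Examples}

The numbers below follow from the theorems and involve no simulation.

\paragraph{Two calibration losses already break the guarantee.}
For $n=2$, we have $W_2=U_{(2)}^2(1-S^2)$, where $U_{(2)}^2$ and $S=1-U_{(1)}/U_{(2)}$ are independent uniforms. Hence
\[
\Err_{2,\infty}(\eta)=1-\sqrt{1-\eta}+\eta\operatorname{artanh}\sqrt{1-\eta},
\]
which is about $0.233$ at $\eta=0.1$.

\paragraph{Nominal coverage of 90\% can mean less than 5\%.}
The main experiments of~\cite{oqrc} use $n=200$ and $\eta=0.1$. At these values, the worst-case coverage of the population risk is at most $10/201$. It is also below 5\% for all sufficiently large finite $m$. This is compatible with the good coverage reported there for particular risks and datasets with $m=500$.

\section{Discussion}

\paragraph{A single risk measure suffices.}
The weights in Theorem~\ref{thm:main}(i) depend on $n$. For the population risk this is unnecessary, so tailoring the level to a known $\psi$ does not always help.

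\begin{proposition}\label{prop:single}
Let $m=\infty$. There are one $\psi$ and distributions $F_n$ such that $\PP(\Rt>R^+_{n^{-a}})\to1$ for every $0<a<\kappa(\infty)$.
\end{proposition}

\paragraph{The Monte-Carlo budget.}
In practice, OQRC reports an empirical quantile of simulated copies of $\Phi^+$. Suppose it uses at most $n^{a'}$ copies, with $a'<\kappa(\rho)$. Apply Theorem~\ref{thm:main}(i) with $a'<a<\kappa(\rho)$. By a union bound, even the largest copy is below $\Rt$ with probability tending to one. Thus a valid implementation needs at least $n^{\kappa(\rho)-o(1)}$ copies, whichever quantile it reports.

\section{Related Work}

\paragraph{Occupancy and batch prediction.}
The uniform occupancy law is classical and underlies Hill's predictive rule~\cite{hill}. Lee et al.~\cite{lee} build valid batch prediction bounds from it. Their Remark 1 requires that the ordering of rank vectors not depend on the calibration scores, which is the condition that OQRC violates. Rodr\'iguez~\cite{rod} points out the same dependence for means under sampling without replacement, gives finite counterexamples, and repairs the test by moving the hypothesized mean. We study i.i.d.\ data and all quantile risks, and find the sharp cost of a repair through the level.

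\paragraph{Dirichlet bounds and nonlinear risks.}
For the mean, Gaffke's bound is valid~\cite{vt} and asymptotically efficient~\cite{ming}. Feldman et al.~\cite{fgw} characterize the risk functionals for which conformal risk control gives a marginal guarantee, which is a different target from ours. The false confidence theorem~\cite{balch} shows that a data-dependent probability can be miscalibrated on some hypotheses. Our results quantify this effect for the hypotheses $\{\Rt\le\alpha\}$.

\paragraph{Random walls.}
The constant $\gw$, and the use of positive correlation and subadditivity to study it, come from Mallein and Mi{\l}o\'s~\cite{mm}. A finite test batch replaces their wall by a constraint on the distribution of the values along the path.

\section{Conclusion}

OQRC is not valid for all quantile risks at its nominal level. When the test batch is at least proportional to the calibration set, the largest safe level is $n^{-\kappa(\rho)+o(1)}$. This repair costs a factor of order $\sqrt{\log n}$ in tightness.

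\paragraph{Limitation.}
We have no closed form for $\kappa$ and no rate for the $o(1)$ term. Our lower bounds concern OQRC over all quantile risks. They do not rule out better methods or milder corrections for a particular risk, and they do not contradict the fixed-$m$ tightness theorem of~\cite{oqrc}.

\appendix
\section{Proofs}\label{sec:proofs}

We write w.h.p.\ for ``with probability tending to one''. An event is \emph{negligible} if its probability is $O(n^{-C})$ for every $C$. By Markov's inequality, its $\PP^*$-probability is then w.h.p.\ at most $n^{-C}$, for every fixed $C$.

\subsection{A Common Representation}

Put $g(v)=\psi((v,\infty))$. This function is nonincreasing, and $R_\psi(F)=\int_0^1g(F(x))\,dx$. Let $\mu$ be the image under $F$ of Lebesgue measure on $[0,1)$.

Take independent uniform samples $U_{1:n},V_{1:m},U^*_{1:n},V^*_{1:m}$, with empirical distribution functions $K,G,K^*,G^*$. For $m=\infty$, both $G$ and $G^*$ are the identity. Realize the calibration losses as $F^{-1}(U_i)$ and the test losses as $F^{-1}(V_j)$. Realize $\mathbf N^*$ as the counts of $V^*$ in the bins cut out by $U^*$. With $U_{(0)}=U^*_{(0)}=0$, put
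\[
H(u)=G^*\bigl(U^*_{(nK(u))}\bigr).
\]
Exactly $nK(F(x))$ calibration losses are at most $x$. Hence the resampled distribution function at $x<1$ is $H(F(x))$, and
\begin{equation}\label{eq:rep}
\Rt=\int g(G(u))\,\mu(du),\qquad \Phi^+=\int g(H(u))\,\mu(du).
\end{equation}
This representation allows ties among the losses. Finally, $p=\PP^*(\Phi^+\ge\Rt)$ satisfies
\begin{equation}\label{eq:p}
\{p<\eta\}\subseteq\{\Rt>R^+_\eta\}\subseteq\{p\le\eta\}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
Let $\Omega=\{U^*_{(i)}\le U_{(i)}\text{ for all }i\}$.

\textbf{Step 1: The upper bounds.}
On $\Omega$ we have $H\le G^*$, so $\Phi^+\ge R':=\int g(G^*)\,d\mu$. Therefore $p\ge W_n\chi$, where $\chi=\PP^*(R'\ge\Rt)$ depends only on $V$. Since $R'$ is an independent copy of $\Rt$, we have $\PP(\chi\le x)\le x$. For $m=\infty$, we have $\chi=1$. Both upper bounds now follow from~\eqref{eq:p}.

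\textbf{Step 2: The lower bounds.}
For the stated $\psi$ and $F$, we have $g(v)=(e^b-e^{bv})/(e^b-1)$ and $\mu(du)\propto e^{-bu}du$. When $m=\infty$, \eqref{eq:rep} gives
\[
\Phi^+\ge\Rt\iff\int_0^1e^{b(H(u)-u)}\,du\le1.
\]
This holds on $\Omega$. Off $\Omega$, some $U^*_{(i)}$ exceeds $U_{(i)}$, so $H(u)>u$ on $[U_{(i)},U^*_{(i)})$ and the integral diverges as $b\to\infty$. Thus $p\to W_n$. The variable $W_n$ is a positive function of $U_{1:n}$ that is homogeneous of degree $n$, so it has no atoms. Fatou's lemma and~\eqref{eq:p} give $\Err_{n,\infty}(\eta)\ge\PP(W_n\le\eta)$.

Now fix $b$ and let $m\to\infty$. Since $g$ is continuous, both integrals in~\eqref{eq:rep} converge almost surely to their values at $m=\infty$. Hence $\limsup_m p$ is at most the value of $p$ at $m=\infty$. Fatou's lemma, followed by $b\to\infty$, gives the claim for large $m$.

\textbf{Step 3: The ballot bound.}
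The $\binom{2n}n$ interleavings of $U$ and $U^*$ are equally likely, and the number in $\Omega$ is the $n$th Catalan number. So $\EE W_n=1/(n+1)$, and Markov's inequality finishes the proof.
\end{proof}

\subsection{Gaussian Tools}\label{sec:tools}

From now on, $\PP^*$ also conditions on $A$ and $B$. We write $\cost(\mathcal E)=-\log\PP^*(\mathcal E)$ and $\sigma=\sqrt{1+\tau}$. The horizon $T$ is an integer, and the \emph{cells} are the intervals $[j,j+1]$ with $0\le j<T$.

\paragraph{(G1) Positive correlation.}
Events increasing in the path $Z$ are positively correlated~\cite[Fact 2.1]{mm}. Thus the cost of their intersection is at most the sum of their costs.

\paragraph{(G2) Shifts.}
The Cameron--Martin norm of the OU process on $[0,T]$ is given by
\[
\|f\|^2=\tfrac12\bigl(f(0)^2+f(T)^2\bigr)+\int_0^T\bigl(f'^2+f^2/4\bigr).
\]
In particular, $\|1\|^2=1+T/4$ and $\|f\|_{L^2}\le2\|f\|$. For a Borel set $\mathcal A$ of paths, put $P(x)=\PP(x+\sigma Z\in\mathcal A)$ and $\zeta(x)=\sqrt{-2\log P(x)}$. The Cameron--Martin formula and H\"older's inequality give the Harnack inequality (compare~\cite{wang})
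\[
P(x+f)\le P(x)^{1/r}\exp\Bigl(\frac{\|f\|^2}{2(r-1)}\Bigr),\qquad r>1.
\]
Optimizing over $r$ gives $|\zeta(x+f)-\zeta(x)|\le\|f\|$. Hence shifting $Y$ by a constant $\eps\in[-1,1]$ changes a cost of size $O(T)$ by $O(|\eps|T)$. It also follows that
\[
\cost(Y\ge M\text{ on }[0,1])\le C\bigl(1+M^2+\textstyle\sup_{[0,1]}A^2\bigr).
\]
So the stationary ergodic sequence
\[
\xi_j=\cost\bigl(Y\ge\sqrt\tau B\text{ on }[j,j+1]\bigr)
\]
has moments of all orders.

\paragraph{(G3) Concentration.}
By Gaussian isoperimetry~\cite{iso}, a functional of an OU process that is $C$-Lipschitz for $\|\cdot\|$ exceeds its mean by $x$ with probability at most $e^{-x^2/(2C^2)}$. Also, if $\PP(\zeta(A)\le r)\ge c$ for a fixed $c>0$, then $\zeta(A)\le r+T^{1/4}$ w.h.p., uniformly in $\mathcal A$ and $r$.

\paragraph{(G4) Rates.}
Consider events $\mathcal E_J$ defined by fixed lower bounds on $\nu_J$, or by $Y\ge0$ on $J$. Suppose they contain $\{Y\ge M\text{ on }J\}$ for some fixed $M$. They are increasing, and $\mathcal E_J\cap\mathcal E_{J'}\subseteq\mathcal E_{J\cup J'}$ for adjacent intervals. By (G1) and (G2), their costs are subadditive and integrable. Kingman's theorem shows that $\cost(\mathcal E_{[0,T]})/T$ converges almost surely and in $L^1$ to a constant, which we call the \emph{rate}. This applies to $D_J(\eps)$ and justifies~\eqref{eq:kappa}.

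\subsection{Proof of Proposition~\ref{prop:values}}

\begin{proof}
In Steps 1--3, take $\tau=0$ and let $\bar\gamma$ be the rate of $\{Y\ge0\}$.

\textbf{Step 1: Prove that $\bar\gamma=\gw$.}
Write $Z_t=e^{-t/2}\Sigma_{e^t}$ and $A_t=-e^{-t/2}\Sigma'_{e^t}$ for independent Brownian motions. Our event becomes $\{\Sigma\ge\Sigma'\text{ on }[1,e^T]\}$. Intersecting it with $\{1+\Sigma\ge\Sigma'\text{ on }[0,1]\}$ adds a cost bounded in $T$, by positive correlation. Hence $\gw\le\bar\gamma$.

Conversely, the event in Fact~\ref{fact:mm} with $x=1$ lies in a translate of ours by the path $\min(s,1)$. This path has Brownian Cameron--Martin norm one, so the argument in (G2) gives $\gw\ge\bar\gamma$.

\textbf{Step 2: Prove that $\gamma_0=\bar\gamma$.}
The event $D_J(\eps)$ says that $Y\ge-\eps$ on at least a fraction $1-\eps$ of $J$. Thus $\gamma_0\le\bar\gamma$.

For the converse, fix $b\in(0,1/4)$. For $h\in(0,1)$, let $o_j$ be the maximum of $|Y_t-Y_{t'}|$ over $t,t'$ in cell $j$ with $|t-t'|\le h$. The sum $\sum_jo_j$ is a $\sqrt{2hT}$-Lipschitz functional of the OU process $Y/\sqrt2$, and $\EE o_j\to0$ as $h\to0$. By (G3), we can fix $h$ so small that
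\[
\PP\Bigl(\sum_jo_j>b^2T\Bigr)\le e^{-(\bar\gamma+2)T}.
\]
W.h.p., the $\PP^*$-probability of this event is at most $e^{-(\bar\gamma+1)T}$.

Suppose that $\sum_jo_j\le b^2T$ and that $D_{[0,T]}(bh)$ holds. At most $bT$ cells have $o_j>b$. In at most $bT$ cells, $Y$ spends time $h$ or more below $-b$. Hence $Y\ge-2b$ outside some set $\mathcal J$ of at most $2bT$ cells. For each such set, (G1) gives
\[
\cost(Y\ge-2b\text{ outside }\mathcal J)\ge\cost(Y\ge-2b\text{ on }[0,T])-\sum_{j\in\mathcal J}\xi_j.
\]
By (G2), the first term on the right is w.h.p.\ at least $(\bar\gamma-Cb)T$. The sum is at most $(2bT\sum_{j<T}\xi_j^2)^{1/2}$, which is w.h.p.\ at most $C\sqrt b\,T$. There are at most $e^{C\sqrt b\,T}$ sets $\mathcal J$. A union bound gives $\gamma_0\ge\gamma_0(bh)\ge\bar\gamma-C\sqrt b$. Let $b\to0$.

\textbf{Step 3: Prove that $\bar\gamma\ge0.765$.}
Let $Z^\pm=(A\pm Z)/\sqrt2$, which are independent OU processes. Put $\mathcal L(x)=\frac12(x_0+x_T)+\frac14\int_0^Tx$. Then $\mathrm{Cov}(\mathcal L(A),A_t)=1$ on $[0,T]$ and $\mathrm{Var}\,\mathcal L(A)=1+T/4$. Jensen's inequality and the Cameron--Martin formula give
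\begin{align*}
-\EE\,\cost(Y\ge0\text{ on }[0,T])
&\le\log\EE\bigl[\mathbf 1\{Z^+\ge0\text{ on }[0,T]\}\,e^{-c\mathcal L(Z^+)-c\mathcal L(Z^-)}\bigr]\\
&=c^2(1+T/4)+\log\PP(Z^+\ge c\text{ on }[0,T]).
\end{align*}
Here we used that $\mathcal L(Z^+)+\mathcal L(Z^-)=\sqrt2\mathcal L(A)$ is a centered function of $A$.

Take $c=\sqrt{1.94}$ and $f(x)=x^{5/2}-\frac{15}8x^{1/2}-\frac{15}{128}x^{-3/2}$. On $[c,\infty)$, the function $f$ is positive and increasing, and
\[
f''-xf'+\tfrac52f=-\tfrac{225}{512}x^{-7/2}<0.
\]
The OU generator is $\frac12(f''-xf')$. So $e^{5t/4}f(Z^+_t)$, started above $c$ and stopped at $c$, is a supermartingale. It follows that $\PP(Z^+\ge c\text{ on }[0,T])\le Ce^{-5T/4}$. Thus $\bar\gamma\ge5/4-1.94/4=0.765$.

\textbf{Step 4: The upper bounds.}
Let $A$ and $A'$ be $r$-correlated copies of a Gaussian process. Borell's reverse hypercontractive inequality~\cite{rev}, applied to an indicator, states that
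\[
\EE\log\PP(A'\in\mathcal A\mid A)\ge(1-r^2)^{-1}\log\PP(A'\in\mathcal A).
\]
Take $A'=Y/\sqrt{2+\tau}$, for which $r^2=1/(2+\tau)$. For every event $\mathcal E$ determined by $Y$, we obtain
\begin{equation}\label{eq:rev}
\EE\,\cost(\mathcal E)\le-\frac{2+\tau}{1+\tau}\log\PP(\mathcal E).
\end{equation}
For $\tau=0$, the arcsine law gives $\PP(Y\ge0\text{ on }[0,T])=\pi^{-1}\arcsin e^{-T/2}$. Hence $\bar\gamma\le1$.

For $\tau>0$, let $Q$ be the law under which $A'$ is the stationary diffusion with unit diffusion coefficient and drift $-(1/2+\rho)x$. Under $Q$, the process $Y$ is ergodic with marginal $N(0,\tau)$, so $Q(D_{[0,T]}(\eps))\to1$. Girsanov's formula gives
\[
\mathrm{KL}(Q\|\PP)=\frac{\rho^2T}{2(1+2\rho)}+O(1).
\]
Combining $-\log\PP(\mathcal E)\le(\mathrm{KL}(Q\|\PP)+\log2)/Q(\mathcal E)$ with~\eqref{eq:rev} yields $\gamma_\tau\le\rho^2/(2(1+\rho))$.

\textbf{Step 5: The lower bound for finite $\rho$.}
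Let $\phi(x)=\max\{-M,\min\{x,0\}\}$ and $\Gamma=T^{-1}\int_0^T\phi(Y_t)\,dt$. On $D_{[0,T]}(\eps)$,
\[
\Gamma\ge\EE\phi(\sqrt\tau B_0)-(M+1)\eps.
\]
By the ergodic theorem, $\EE[\Gamma\mid A]\to\EE\phi(\sqrt{2+\tau}B_0)$. Given $A$, the functional $\Gamma$ is $2\sigma/\sqrt T$-Lipschitz in $Z$. Apply (G3), let $\eps\to0$, and then let $M\to\infty$. The gap between the two means tends to $(\sqrt{2+\tau}-\sqrt\tau)/\sqrt{2\pi}$, so
\[
\gamma_\tau\ge\frac{(\sqrt{2+\tau}-\sqrt\tau)^2}{16\pi(1+\tau)}=\frac{(\sqrt{1+2\rho}-1)^2}{16\pi(1+\rho)}.\qedhere
\]
\end{proof}

\subsection{Strong Approximation}

Put $L=\lfloor\log n-10\log\log n\rfloor$ and $T=2L$, so that $T\sim2\log n$. For $t\in[0,T]$, define
\[
u_t=\frac1{1+e^{L-t}},\quad s_t=\sqrt{\frac{u_t(1-u_t)}n},\quad
y(t)=\frac{u_t-H(u_t)}{s_t},\quad \yt(t)=\frac{u_t-G(u_t)}{s_t}.
\]
Then $ns_t\ge\frac12\log^5n$ and $u_0=1-u_T=O(n^{-1}\log^{10}n)$.

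\begin{lemma}\label{lem:kmt}
Under Assumption~\ref{asp:rho}, let $\tau_n=n/m$. There is a coupling in which $(U^*,V^*,Z)$ is independent of $(U,V,A,B)$ and, outside a negligible event,
\[
\sup_{[0,T]}\bigl|y-A-\sqrt{1+\tau_n}Z\bigr|+\sup_{[0,T]}\bigl|\yt-\sqrt{\tau_n}B\bigr|\le\frac C{\log n}.
\]
Outside a negligible event, $A,B,Z$ are also bounded by $C\log n$ on $[0,T]$, and they vary by $o(1)$ over subintervals of length $O(\log^{-5/2}n)$.
\end{lemma}

\begin{proof}
By~\cite{kmt}, the empirical distribution function of $k$ uniforms can be coupled with a Brownian bridge $b$ so that it is uniformly within $(C\log k+x)/k$ of $u+k^{-1/2}b(u)$, except with probability $Ce^{-cx}$. Apply this independently to the four samples with $x=\log^2n$. We obtain bridges $b_K,b_G,b_{K^*},b_{G^*}$ and errors $O(n^{-1}\log^2n)$.

A union bound on a grid of mesh $1/n$ shows that, outside a negligible event, each bridge satisfies
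\begin{equation}\label{eq:mod}
|b(u)-b(v)|\le\sqrt{|u-v|+1/n}\,\log n\qquad\text{for all }u,v.
\end{equation}
Fix $u=u_t$ and $s=s_t$, and let $v=U^*_{(nK(u))}$. Since $K^*(v)=K(u)$,
\[
v-u=n^{-1/2}\bigl(b_K(u)-b_{K^*}(v)\bigr)+O(n^{-1}\log^2n).
\]
By~\eqref{eq:mod}, $|v-u|\le Cs\log n+\sqrt{|v-u|/n}\,\log n$, and therefore $|v-u|\le Cs\log n$. Replacing $v$ by $u$ in any term $n^{-1/2}b(v)$ thus changes it by at most $Cs(ns)^{-1/2}\log^{3/2}n\le Cs/\log n$. As $H(u)=G^*(v)$, we get
\[
u-H(u)=n^{-1/2}\bigl(-b_K(u)+b_{K^*}(u)-\sqrt{\tau_n}\,b_{G^*}(u)\bigr)+O(s/\log n).
\]
Likewise, $u-G(u)=-n^{-1/2}\sqrt{\tau_n}\,b_G(u)+O(s/\log n)$.

For a bridge $b$, the process $b(u_t)/\sqrt{u_t(1-u_t)}$ is OU. Define $A,B,Z$ in this way from $-b_K$, $-b_G$ and $(b_{K^*}-\sqrt{\tau_n}b_{G^*})/\sqrt{1+\tau_n}$. The remaining assertions follow from~\eqref{eq:mod}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(i)}

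\begin{proof}
Choose $\theta>0$ with $2\gamma_\tau(3\theta)>a$, and write $\nu=\nu_{[0,T]}$.

\textbf{Step 1: Reduce to one linear constraint.}
Choose $x_1<\dots<x_d$, with spacing $\theta$, such that $q_\tau(x_1)\ge1-\theta$ and $q_\tau(x_d)\le\theta$. For $z\in(-\infty,1)^d$, let $I(z)$ be the rate of
\[
\{\nu(x_i-\theta)\ge z_i\text{ for all }i\}.
\]
The function $I$ is nondecreasing and bounded. Applying (G1) to two adjacent intervals of equal length shows that it is midpoint convex, and hence convex.

Put $z^0_i=q_\tau(x_i)-2\theta$. By monotonicity of $\nu$ and $q_\tau$, the event for $z^0$ is contained in $D_{[0,T]}(3\theta)$. So $I(z^0)>a/2>0=I(0)$. A subgradient of $I$ at $z^0$ is therefore nonnegative and nonzero. Normalize it to a probability vector $w$, and put $r=\sum_iw_iq_\tau(x_i)$. Then
\[
w\cdot z\ge r-2\theta\quad\Longrightarrow\quad I(z)>a/2.
\]
Suppose that $\sum_iw_i\nu(x_i-\theta)\ge r-3\theta/2$. Round each $\nu(x_i-\theta)$ down to the largest multiple of $\theta/2$ strictly below it. The resulting $z$ belongs to a fixed finite set and satisfies $w\cdot z\ge r-2\theta$. A union bound and $T\sim2\log n$ show that, w.h.p.,
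\begin{equation}\label{eq:half}
\PP^*\Bigl(\sum_iw_i\nu(x_i-\theta)\ge r-3\theta/2\Bigr)\le\tfrac12n^{-a}.
\end{equation}

\textbf{Step 2: Realize the constraint as a quantile risk.}
Let $k=T\lceil\log^3n\rceil$ and $t_j=jT/k$. Define $F_n(x)=u_{t_j}$ on $[(j-1)/k,j/k)$ for $1\le j\le k$. Then $\mu$ is uniform on these $k$ values. Let $\psi_n$ put mass $w_i/k$ at
\[
u_{t_j}-s_{t_j}(x_i-\theta/2),\qquad 1\le i\le d,\quad 1\le j\le k.
\]
Each $u_{t_j}$ is at distance at least $cs_{t_j}\log^2n$ from its neighbors and from $\{0,1\}$. Hence, for large $n$ and $|x|\le C\log n$,
\[
g(u_{t_j}-s_{t_j}x)=\frac{k-j}k+\frac1k\sum_iw_i\mathbf 1\{x>x_i-\theta/2\}.
\]
Put $\Psi(f)=k^{-1}\sum_{j,i}w_i\mathbf 1\{f(t_j)>x_i-\theta/2\}$. By~\eqref{eq:rep} and Lemma~\ref{lem:kmt}, outside a negligible event,
\[
\Phi^+=\frac{k-1}{2k}+\frac{\Psi(y)}k,\qquad \Rt=\frac{k-1}{2k}+\frac{\Psi(\yt)}k.
\]

\textbf{Step 3: Separate the bound from the test risk.}
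Since $\tau_n\to\tau$, Lemma~\ref{lem:kmt} gives, uniformly in $j$ and $t\in[t_{j-1},t_j]$,
\[
|y(t_j)-Y_t|\le o(1)(1+|Z_t|),\qquad |\yt(t_j)-\sqrt\tau B_t|\le o(1)(1+|B_t|).
\]
Apply (G3) to the $L^2$ norm. For a large constant $C$, both $\int_0^TZ^2$ and $\int_0^TB^2$ are at most $CT$, except with probability $n^{-a-1}$. On this event, each displayed error exceeds $\theta/2$ on only a fraction $o(1)$ of $[0,T]$. Thus
\[
\Psi(y)\le\sum_iw_i\nu(x_i-\theta)+o(1).
\]
In the other direction, the ergodic theorem for $B$ gives $\Psi(\yt)\ge r-\theta/2$ w.h.p.

Set $\alpha_n=(k-1)/(2k)+(r-\theta)/k$. By~\eqref{eq:half}, w.h.p.\ $\PP^*(\Phi^+>\alpha_n)\le n^{-a}$, which means that $R^+_{n^{-a}}\le\alpha_n$. Also, w.h.p.\ $\Rt\ge\alpha_n+\theta/(2k)$. Since $k=O(\log^4n)$, this proves (i).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(ii) and the Remaining Claims}

\begin{proof}
In Steps 1--5, either $m=\lceil\rho n\rceil$ or $m=\infty$. All estimates are uniform in $\psi$ and $F$.

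\textbf{Step 1: The extreme ranks have cost $O(\log\log n)$.}
Put $S_i=G(U_{(i)})$ and $S_i^*=G^*(U^*_{(i)})$. These are independent and identically distributed sequences. Let $k=\lceil\log^{11}n\rceil$ and
\[
\mathcal E_{\mathrm{end}}=\{S_i^*\le S_i\text{ for all }i\le k\text{ and all }i>n-k\}.
\]
W.h.p., fewer than $k$ of the $U_i$ lie outside $[u_0,u_T)$. In that case, $\mathcal E_{\mathrm{end}}$ implies $H\le G$ outside this interval.

The sequence $S^*$ is uniform on a distributive lattice of nondecreasing sequences. By the FKG inequality, events decreasing in $S^*$ are positively correlated. We can therefore treat the two ends separately.

For finite $m$, any $k$ occupancy counts take prescribed values with sum $s\le k^2$ with probability
\[
\binom{m-s+n-k}{n-k}\Big/\binom{m+n}n=\bigl(1+O(k^4/n)\bigr)\frac{\rho^s}{(1+\rho)^{k+s}}.
\]
For $m=\infty$, any $k$ spacings, multiplied by $n$, have density $(1+O(k^4/n))e^{-s}$ on the same range. Sums above $k^2$ are negligible under these geometric and exponential product laws. So, up to total variation $n^{-1/2}$, each end of $S$ and of $S^*$ is a scaled random walk.

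Apply Fact~\ref{fact:mm} to these walks, after centering and, for the left end, changing sign. For integer steps, the offset $x=1/2$ is equivalent to no offset. For exponential steps, we create the offset in the first step. If the first step of the data walk exceeds $2x$, this has conditional probability that is positive and does not depend on $k$. That condition holds with probability tending to one as $x\downarrow0$. Thus each end has $\PP^*$-probability at least $k^{-\gw-1}-n^{-1/2}$ w.h.p. Hence $\cost(\mathcal E_{\mathrm{end}})=O(\log\log n)$ w.h.p.

\textbf{Step 2: The case $\rho=\infty$.}
First take $m=\infty$. By FKG, w.h.p.,
\[
W_n=\PP^*(H(u)\le u\text{ for all }u)\ge\PP^*(\mathcal E_{\mathrm{end}})\,\PP^*(y\ge0\text{ on }[0,T]).
\]
By Lemma~\ref{lem:kmt}, the last event contains $\{Y\ge C/\log n\text{ on }[0,T]\}$, up to a negligible event. By (G2) and Step 2 of the proof of Proposition~\ref{prop:values}, its cost is at most $(\gamma_0+o_p(1))T$. Thus $W_n\ge n^{-\kappa(\infty)-o_p(1)}$. Theorem~\ref{thm:exact} now gives
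\begin{equation}\label{eq:allm}
\sup_m\Err_{n,m}(n^{-a})\to0\qquad\text{for }a>\kappa(\infty).
\end{equation}

\textbf{Step 3: Reduce the case $\rho<\infty$ to areas under paths.}
For a finite measure $\Pi$ on $[0,T)\times\mathbb R$, write $\Pi[f]=\Pi\{(t,x):x<f(t)\}$. We claim that, for every $\eps\in(0,1/2)$, w.h.p.\ and uniformly over deterministic $\Pi$,
\begin{equation}\label{eq:claim}
\cost\bigl(\Pi[Y+\eps]\ge\Pi[\sqrt\tau B]\bigr)\le(\gamma_\tau+6\eps)T.
\end{equation}

To see that this suffices, restrict $\mu$ to $[u_0,u_T)$, and let $\Pi$ be the image of $\mu\otimes\psi$ under $(u_t,\beta)\mapsto(t,(u_t-\beta)/s_t)$. The contributions of this interval to $\Phi^+$ and $\Rt$ are $\Pi[y]$ and $\Pi[\yt]$. The event $\{\Pi[y]\ge\Pi[\yt]\}$ is decreasing in $S^*$. So, w.h.p.,
\[
p\ge\PP^*(\mathcal E_{\mathrm{end}})\,\PP^*\bigl(\Pi[y]\ge\Pi[\yt]\bigr).
\]
Here $\tau_n=\tau+O(1/n)$. Outside a negligible event, Lemma~\ref{lem:kmt} therefore gives $y\ge Y-e_n$ and $\yt\le\sqrt\tau B+e_n$, with $e_n=C/\log n$. Apply~\eqref{eq:claim} to $\Pi$ translated down by $e_n$, and use (G2) to replace $Y+\eps$ by $Y-2e_n$. We obtain $p\ge n^{-\kappa(\rho)-O(\eps)}$ w.h.p. By~\eqref{eq:p}, this proves (ii).

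\textbf{Step 4: Remove extreme heights and heavy cells.}
To prove~\eqref{eq:claim}, we split $\Pi$ into four parts and enforce the inequality for each. All the events used are increasing in $Z$, so (G1) bounds the total cost by the sum of the four costs. Let $M$ be a large constant.

For the part with $x<-M$, require $Y\ge-M$ on every cell. The expected cost per cell tends to zero as $M\to\infty$, by dominated convergence. For the part with $x>M$, require $Y\ge\sqrt\tau B$ on every cell where $\sqrt\tau B$ exceeds $M$. The expected cost per cell is $\EE[\xi_0\mathbf 1\{\sup_{[0,1]}\sqrt\tau B>M\}]$, which also tends to zero. By the ergodic theorem, we can fix $M$ so that each requirement costs at most $\eps T$ w.h.p.

Now let $m_j=\Pi([j,j+1)\times[-M,M])$, and let $m_*$ be the $\lceil\sqrt T\rceil$th largest of these masses. Define $\Pi'$ by multiplying the remaining measure on cell $j$ by $\min\{1,m_*/m_j\}$. The mass removed lies on at most $\sqrt T$ deterministic cells. Require $Y\ge\sqrt\tau B$ on those cells. The expected cost is $O(\sqrt T)$, so the cost is at most $\eps T$ w.h.p.

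It remains to treat $\Pi'$ at cost $(\gamma_\tau+3\eps)T$. We may assume $\Pi'\ne0$ and normalize it to be a probability measure. Each cell then has mass at most $T^{-1/2}$. Indicators of events for $B_t$ and $B_{t'}$ have covariance at most $e^{-|t-t'|/2}$, so $\mathrm{Var}\,\Pi'[\sqrt\tau B]\le CT^{-1/2}$. Hence, for every fixed $c>0$, w.h.p.,
\begin{equation}\label{eq:testmean}
\Pi'[\sqrt\tau B]\le r+c,\qquad\text{where }r=\int q_\tau(x)\,\Pi'(dt,dx).
\end{equation}

\textbf{Step 5: Average over time shifts.}
Since $\tau>0$, the function $q_\tau$ is continuous and strictly decreasing. Choose $\theta,c>0$ such that
\[
q_\tau(x-\eps+\theta)-\theta\ge q_\tau(x)+3c\qquad\text{for }|x|\le M.
\]
By (G4) and $\gamma_\tau(\theta)\le\gamma_\tau$, there is an integer $\ell$ with $\EE\,\cost(D_{[0,\ell]}(\theta))\le(\gamma_\tau+\eps)\ell$. Cover $[0,T+\sqrt T]$ by consecutive blocks $J$ of length $\ell$, and let $\mathcal E$ be the event that $D_J(\theta)$ holds for all of them. By (G1) and the ergodic theorem, $\cost(\mathcal E)\le(\gamma_\tau+2\eps)T$ w.h.p.

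Let $\omega$ be uniform on $[0,\sqrt T]$ and independent of everything else. Each window $[t,t+\sqrt T]$ consists of whole blocks and a remainder of length at most $2\ell$. So on $\mathcal E$, for large $T$,
\[
\PP_\omega(Y_{t+\omega}+\eps>x)\ge q_\tau(x)+2c\qquad\text{for all }t<T,\ |x|\le M.
\]
Integrating against $\Pi'$ gives $\EE_\omega\Pi'[Y_{\cdot+\omega}+\eps]\ge r+2c$ on $\mathcal E$.

Let $\mathcal A=\{f:\Pi'[f+\eps]\ge r+c\}$. Since $\Pi'[\cdot]\le1$, we have $\PP_\omega(Y_{\cdot+\omega}\in\mathcal A)\ge c$ on $\mathcal E$. By Fubini's theorem, for at least a fraction $c/2$ of the shifts $\omega$,
\[
\PP^*(Y_{\cdot+\omega}\in\mathcal A)\ge\tfrac c2\,\PP^*(\mathcal E).
\]
By stationarity of $Z$, the left side is $\exp(-\zeta(A_{\cdot+\omega})^2/2)$, with $\zeta$ as in (G2). The process $A_{\cdot+\omega}$ has the same law as $A$. Hence, for large $T$,
\[
\PP\Bigl(\zeta(A)^2/2\le(\gamma_\tau+2\eps)T+\log(2/c)\Bigr)\ge c/3.
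\]
Now (G3) gives $\cost(Y\in\mathcal A)\le(\gamma_\tau+3\eps)T$ w.h.p. None of $M,\theta,c,\ell$ depends on $\Pi$. Together with~\eqref{eq:testmean} and Step 4, this proves~\eqref{eq:claim}.

\textbf{Step 6: The remaining claims.}
The formula for $\eta^*_{n,m}(\delta)$ follows from (i), (ii) and monotonicity of $\Err_{n,m}$. Comparing (i) with~\eqref{eq:allm} gives $\kappa(\rho)\le\kappa(\infty)$.

Finally, suppose that $\kappa(\rho_j)<a<\kappa(\infty)$ along a sequence $\rho_j\to\infty$. By (ii), we can let $j=j(n)\to\infty$ so slowly that $\Err_{n,\lceil\rho_jn\rceil}(n^{-a})\to0$. This contradicts (i) for $\rho=\infty$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:tune}}

\begin{proof}
For $a<\kappa(\rho)$, take $\Lambda=\{0,1\}$ and $\alpha=\alpha_n$. Use the instance of Theorem~\ref{thm:main}(i) at $\lambda=0$ and zero loss at $\lambda=1$.

For $a>\kappa(\rho)$, choose $e_n\to0$ with $e_n>\Err_{n,m}(n^{-a})$. The function $v(\lambda)=\PP(\Rt(\lambda)>\alpha)$ is deterministic. Let $\lambda_0$ be the largest parameter with $v(\lambda_0)>\sqrt{e_n}$, if there is one. Independence of the calibration and test samples gives
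\[
\PP(R^+_\eta(\lambda_0)\le\alpha)\,v(\lambda_0)\le e_n.
\]
Since $R^+_\eta(\lambda)$ is nonincreasing in $\lambda$, it follows that $\PP(\lambda^*\le\lambda_0)\le\sqrt{e_n}$. Given any other selected value, the failure probability is at most $\sqrt{e_n}$. The total is at most $2\sqrt{e_n}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:width}}

\begin{proof}
Here $M^*=1/2+O(n^{-1/2})$ and $\Phi^+=1/2+\int_0^1(u-H(u))\,du$. By Lemma~\ref{lem:kmt}, outside a negligible event,
\[
\Phi^+=\frac12+\int_0^Ts_tA_t\,du_t+\sqrt{1+\tau_n}\int_0^Ts_tZ_t\,du_t+O(n^{-1/2}).
\]
The term in $A$ is $\mathcal O_p(n^{-1/2})$. The term in $Z$ is independent of the data and centered Gaussian. Its variance is $(1+\tau+o(1))/(12n)$, because the integral of a Brownian bridge has variance $1/12$. So, for every $a>0$,
\[
R^+_{n^{-a}}-M^*=(1+o_p(1))\sqrt{a(1+\tau)\log n/(6n)}.
\]
By Theorem~\ref{thm:main}, for every $a<\kappa(\rho)$ we eventually have $\eta_n\le n^{-a}$. Let $a\uparrow\kappa(\rho)$.
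\end{proof}

\subsection{Proof of Proposition~\ref{prop:single}}

\begin{proof}
For $j\in\mathbb Z$, put $r_j=\operatorname{sign}(j)|j|^{1/4}$ and $\beta_j=1/(1+e^{-r_j})$. Let $\psi$ be any probability measure on these points that gives each of them positive mass.

Consider the indices with $\log^{5/6}n\le|r_j|\le L-1$. In this range, the gaps $r_j-r_{j-1}$ lie between $c\log^{-3}n$ and $C\log^{-5/2}n$. Choose $F_n$ so that $\mu$ is uniform on the corresponding points $v_j=\beta_j-n^{-2}$.

By Lemma~\ref{lem:kmt}, outside a negligible event, $H(v_j)\ge\beta_{j-1}$ for all these $j$. Then $g(H(v_j))\le g(v_j)$, with strict inequality if $H(v_j)\ge\beta_j$. So $\Phi^+\ge\Rt$ forces $H(v_j)<\beta_j$ for every such $j$. By the same lemma, this forces $Y\ge-o(1)$ on all but a fraction $o(1)$ of $[0,T]$.

Hence, for every fixed $\eps>0$ and large $n$, the event $\{\Phi^+\ge\Rt\}$ lies in $D_{[0,T]}(\eps)$, up to a negligible event. Given $a<\kappa(\infty)$, choose $\eps$ with $2\gamma_0(\eps)>a$. Then $p<n^{-a}$ w.h.p., and~\eqref{eq:p} completes the proof.
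\end{proof}

\end{document}
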